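# Private Hypothesis Selection with Optimal Sample Complexity in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis selection asks which of $n$ known distributions is closest to an unknown one, given samples from the latter. Under differential privacy, the known algorithms with the optimal approximation factor 3 either take time quadratic in $n$ or need order $\log^3 n$ samples instead of $\log n$. In this paper, we show that neither loss is necessary. For any constant failure probability, our $\varepsilon$-differentially private algorithm attains factor 3 and additive error $\sigma$ from the optimal $O(\log n/\sigma^2+\log n/(\sigma\varepsilon))$ samples, in expected time nearly linear in $n$. It builds on the propose-test approach to private hyperparameter tuning, where privacy is charged to accumulated utility and not to the candidates examined. We bundle small gains in utility so that a constant number of private selections decides each threshold. The same bundling keeps the search fast.

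## 1 Introduction

Hypothesis selection is a basic step in density estimation and distribution learning [1, 2]. We are given distributions $H_1,\dots,H_n$ and $s$ samples from an unknown distribution $P$. Writing $\mathrm{OPT}=\min_i \mathrm{TV}(H_i,P)$, we want an index $j$ such that, with probability at least $1-\beta$,
$$\mathrm{TV}(H_j,P)\le 3\,\mathrm{OPT}+\sigma. \tag{1}$$
The factor 3 is the best possible when the output must be one of the hypotheses and the sample size is independent of the domain [3]. Bun, Kamath, Steinke and Wu [4] introduced the problem under differential privacy [5], and Aden-Ali, Ashtiani and Kamath [6] obtained (1) without knowledge of OPT. For constant $\beta$, both use $O(\log n/\sigma^2+\log n/(\sigma\varepsilon))$ samples, which is optimal for pure privacy [4, 7]. However, both compare all pairs of hypotheses, and [4] asked whether nearly linear time is possible. Without privacy it is [8, 9], even for improper selection with factor 2 [10]; see also [11]. With privacy, Aliakbarpour, Shi, Stevens and Wang [12] reached nearly linear time through a sequence of private selections, at the cost of $O(\log^3(n/\beta)/(\beta^2\sigma^2\varepsilon))$ samples. To our knowledge, it has remained open whether the optimal sample size, the optimal factor and nearly linear time can be achieved together.

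In this paper, we settle this question for every constant $\beta$. Our starting point is the tuning method of Ding and Wu [13]. It proposes a threshold, scans candidates until one passes, and accumulates utility, so its privacy loss depends on the utility gained and not on the length of the scans. Two obstacles arise in our setting: 1) scoring a single candidate exactly already takes linear time, and 2) a candidate that gives a large gain can be expensive to find, while candidates that give small gains require too many private selections. We handle the first with a randomized test that never computes the score. We handle the second by selecting a whole chain of small gains at once. Whenever the search for a large gain would be slow, the chain has many good extensions, so the algorithm is unlikely to start that search. Table 1 compares the resulting bounds.

**Table 1:** $\varepsilon$-private hypothesis selection with factor 3 and constant $\beta$.

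| Method | Needs a bound on OPT | Samples $s$ | Time |
|---|---|---|---|
| Bun et al. [4] | Yes | $O\big(\frac{\log n}{\sigma^2}+\frac{\log n}{\sigma\varepsilon}\big)$ | $O(n^2s)$ |
| Aden-Ali et al. [6] | No | $O\big(\frac{\log n}{\sigma^2}+\frac{\log n}{\sigma\varepsilon}\big)$ | $O(n^2s)$ |
| Aliakbarpour et al. [12] | No | $O\big(\frac{\log^3 n}{\sigma^2\varepsilon}\big)$ | $\tilde O\big(\frac{n}{\sigma^3\varepsilon}\big)$ |
| Theorem 1 | No | $O\big(\frac{\log n}{\sigma^2}+\frac{\log n}{\sigma\varepsilon}\big)$ | $\tilde O(ns)^\star$ |

$\star$: In expectation over the algorithm's coins, for every data set. Throughout, $\tilde O$ hides polylogarithmic factors.

## 2 Propose-test Hypothesis Selection with Bundled Moves

Algorithm 1 draws on several earlier techniques. The propose-test loop with accumulated utility (lines 4–12) and the geometric change of step size (line 3) are adapted from [13]. The matrix $w$ below is that of Mahalanabis and Štefankovič [14], and the goal of passing the test of each fixed row, instead of all rows at once, comes from [8, 12]. Rows are reweighted multiplicatively and then sampled, as in [15, 16]. In place of the AboveThreshold test used in [13], we implement exponential mechanisms [17] by rejection sampling with a Bernoulli factory [18, 19]. The symbol $\bot$ is a random stop as in [20]. The new ingredient is the distribution over chains (line 5) and its use in bounding the running time.

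**Model.** Let $S_{ij}$ be the set on which the density of $H_j$ exceeds that of $H_i$, so that $\mathrm{TV}(H_i,H_j)=H_j(S_{ij})-H_i(S_{ij})$. As usual, obtaining $H_j(S_{ij})$ and checking whether a point lies in $S_{ij}$ take unit time. So do real arithmetic and uniform sampling. Data sets of size $s$ are neighbors if they differ in one point. An algorithm is $\varepsilon$-private if the probability of each output changes by a factor of at most $e^\varepsilon$ between neighbors.

With $\hat P$ the empirical distribution, define
$$w_{ij}=|H_j(S_{ij})-\hat P(S_{ij})|\in[0,1],\qquad W=\min_j\max_i w_{ij}.$$
The entry $w_{ij}$ is the evidence that row $i$ gives against candidate $j$. It has sensitivity $1/s$ and takes $O(s)$ time to read.

**Chains.** Let $h=\lceil \frac17\log_2(n+1)\rceil$, so that $n+1\le 2^{7h}=O(n)$. A *move* is a pair $(j,\ell)$ of a candidate and a positive integer weight. A *chain* $z$ is a finite sequence of moves. We write $m(z)$ for its number of moves, $|z|$ for its total weight, and $zv$ for concatenation. The weight $|z|$ plays the role of accumulated utility.

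Let $\mathcal V$ be the set of chains of weight at most $2h$, including the empty chain, and put $\pi(v)=2^{|v|}n^{-m(v)}$. A positive integer $G$ has $2^{G-1}$ compositions, so
$$\sum_{v\in\mathcal V}\pi(v)=1+\sum_{G=1}^{2h}2^{2G-1}\le 2^{4h}. \tag{2}$$
To sample proportionally to $\pi$, draw the total weight according to the terms of (2), then a uniform composition of it, then independent uniform candidates.

Let $z_i(t)$ be the total weight of the moves $(j,\ell)$ in $z$ with $w_{ij}>t$. For the current threshold $\tau$ and step size $g$, define
$$L_i(z)=\min_{\theta\ge0}\Big\{\frac{19h\,\theta}{g}+z_i(\tau+g+\theta)\Big\},\qquad Z(z)=\sum_{i=1}^n2^{L_i(z)},$$
$$y_z(i)=\frac{2^{L_i(z)}}{Z(z)},\qquad b_{ij}=\min\Big\{1,\frac{\max\{0,\,w_{ij}-\tau\}}{g}\Big\}.$$
The *load* $L_i(z)$ is a Lipschitz version of the weight to which row $i$ objects. The minimum is attained at $\theta=0$ or at a jump of $z_i$.

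**The test.** Let $X$ be a function of a row $I$, with values in $[1,c]$. The procedure $\mathrm{Test}(X,c)$ uses the current chain $z$ and the current integer $K$. It repeatedly draws a fresh row $I\sim y_z$ and an independent uniform $U\in[0,c]$. It rejects as soon as a draw has $1<U\le X(I)$, and accepts as soon as $K$ draws have had $U\le1$.

**Algorithm 1: Propose-test Hypothesis Selection with Bundled Moves**

```
Input:  hypotheses H_1,...,H_n; data set of size s; σ, β in (0,1).
Output: one of the hypotheses.

 1  K_0 ← ⌈160/β⌉;  a ← 0;  z* ← the chain with the single move (1,1)
 2  for r = ⌈log_{4/3}(2/σ)⌉ down to 1 do                  // a stage
 3      g ← (σ/8)(4/3)^r;  τ ← a + g;  K ← K_0 + 8r;  z ← empty chain
 4      for K rounds do
 5          repeat propose v in V with probability ∝ π(v)  // chain step
 6          until Test(2^(L_I(zv) − L_I(z)), 4^h) accepts
 7          z ← zv
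 8          if |v| < h then                                // scan step
 9              repeat propose j uniformly from {1,...,n,⊥}
10              until j = ⊥ or Test(2^(h·b_Ij), 2^h) accepts
11              if j ≠ ⊥ then append the move (j,h) to z
12      if |z| ≥ Kh/4 then z* ← z else a ← τ
13  pick a move (j,ℓ) of z* with probability ℓ/|z*| and return H_j
```

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\sigma,\beta\in(0,1)$, $\varepsilon\in(0,1]$ and*
$$s\ge C\Big(\frac{\log(n/\beta)}{\sigma^2}+\frac{\log n}{\beta^2\sigma\varepsilon}\Big).$$
*Then Algorithm 1 is $\varepsilon$-private. Given $s$ independent samples from any $P$, its output satisfies (1) with probability at least $1-\beta$. On every data set, it reads $\tilde O(n/\beta^2)$ entries of $w$ in expectation and runs in expected time $\tilde O(ns/\beta^2)$.*

*Proof.* We first find the exact laws of the two steps. We then bound the privacy loss, the error and the running time, in that order. Write $g_r=(\sigma/8)(4/3)^r$ and $K_r=K_0+8r$.

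*Loads.* Appending $(j,\ell)$ does not decrease $z_i(t)$. For $t\ge\tau+g$, it increases $z_i(t)$ by at most $\ell\,\mathbf 1[w_{ij}>\tau+g]$. Hence
$$L_i(z)\le L_i(z(j,\ell))\le L_i(z)+\ell\,\mathbf 1[w_{ij}>\tau+g]. \tag{3}$$
In particular, the function tested in line 6 takes values in $[1,4^h]$.

Increasing $\theta$ by $1/s$ compensates for a change of one data point. So, for a fixed chain, $L_i(z)$ and $\log_2 Z(z)$ have sensitivity at most $19h/(gs)$.

If $L_i(z)\le19h$, then the minimizing $\theta$ is at most $g$. Therefore
$$L_i(z)\le19h\quad\Longrightarrow\quad z_i(\tau+2g)\le19h. \tag{4}$$

*The laws of the two steps.* Let $\mu=\mathbb E_{I\sim y_z}X(I)$. A draw in $\mathrm{Test}(X,c)$ has $U\le 1$ with probability $1/c$, and causes rejection with probability $(\mu-1)/c$. Thus
$$\Pr[\text{accept}]=\mu^{-K},\qquad \mathbb E[\text{number of draws}]\le\min\Big\{Kc,\ \frac{c}{\mu-1}\Big\}, \tag{5}$$
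where $c/0=\infty$. In line 6 we have $\mu=Z(zv)/Z(z)$. The chain step therefore returns $v$ with probability
$$p(v)=\frac{\pi(v)}{N}\Big(\frac{Z(z)}{Z(zv)}\Big)^K. \tag{6}$$
The normalizer satisfies $N\ge1$, because the empty chain contributes 1.

The scan step returns $j$ with probability proportional to $\mu_j(z)^{-K}$, where
$$\mu_j(z)=\frac1{Z(z)}\sum_i2^{L_i(z)+hb_{ij}},\qquad \mu_\bot(z)=1.$$

To relate the two steps, let $\varphi=\Pr_{I\sim y_z}[w_{Ij}>\tau+g]$. Then $\mu_j(z)\ge1+(2^h-1)\varphi$. For $1\le\ell\le h$ we have $(2^\ell-1)/(2^h-1)\le2^{\ell-h}$, so (3) gives
$$\frac{Z(z(j,\ell))}{Z(z)}\le1+(2^\ell-1)\varphi\le1+2^{\ell-h}\big(\mu_j(z)-1\big). \tag{7}$$

*Privacy.* Regard every accepted proposal as released. These proposals determine $a$, $\tau$, $z$, $z^*$ and whether each scan step takes place. Rejected proposals are not released and do not affect later steps. Line 13 is post-processing.

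If each unnormalized weight of a distribution changes by a factor of at most $2^x$ in either direction, then each probability changes by a factor of at most $2^{2x}$. The chain step has weights $\pi(v)Z(zv)^{-K}$, so there $x=19Kh/(gs)$. In the scan step, $\log_2\mu_j(z)$ has sensitivity at most $(19+19+1)h/(gs)$, so $x=39Kh/(gs)$. One round thus has privacy loss at most
$$2\ln2\cdot\frac{58Kh}{gs}\le\frac{81Kh}{gs}.$$
By basic composition, the total loss is at most
$$\sum_{r\ge1}\frac{81K_r^2h}{g_rs}=\frac{648h}{\sigma s}\sum_{r\ge1}(K_0+8r)^2\Big(\frac34\Big)^r=O\Big(\frac{\log n}{\beta^2\sigma s}\Big).$$
This is at most $\varepsilon$ when $C$ is large enough.

*One stage.* Fix the data set and the history before a stage. Call the stage *successful* if it ends with $|z|\ge Kh/4$. We claim the following.

- **(A)** If $W\le\tau$, the stage is successful with probability at least $1-e^{-K/8}$.
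- **(B)** With probability at least $1-2^{-K}$, the final chain satisfies $z_i(\tau+2g)\le19h$ for all $i$.

For (A), some candidate $j$ has $b_{ij}=0$ for all $i$, and hence $\mu_j(z)=1$ for every $z$. A scan step then returns $\bot$ with probability at most $1/2$. So, conditionally on the past, each round adds weight at least $h$ with probability at least $1/2$. The number of such rounds stochastically dominates $\mathrm{Bin}(K,1/2)$, and Hoeffding's inequality gives (A).

For (B), equations (6) and (2) show that a chain step satisfies
$$\mathbb E\Big[\Big(\frac{Z(zv)}{Z(z)}\Big)^K\Big]=\frac1N\sum_v\pi(v)\le2^{4h}.$$
By (7) with $\ell=h$, a scan step that returns $j$ multiplies $Z$ by at most $\mu_j(z)$. This also holds for $j=\bot$. Moreover,
$$\mathbb E\big[\mu_j(z)^K\big]=\frac{n+1}{1+\sum_{k=1}^n\mu_k(z)^{-K}}\le2^{7h}.$$
Initially $Z=n\le2^{7h}$, so after $K$ rounds $\mathbb E[Z^K]\le2^{7hK}\cdot2^{11hK}=2^{18hK}$. Markov's inequality gives $\Pr[Z>2^{19h}]\le2^{-hK}\le2^{-K}$. Since $L_i\le\log_2Z$, claim (B) follows from (4).

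*Accuracy.* The probability that the conclusion of (A) or (B) fails in some stage is at most
$$\sum_{r\ge1}2e^{-K_r/8}=\frac{2e^{-K_0/8}}{e-1}\le\frac4{K_0}.$$
Suppose that neither fails. We show that the following holds before stage $r$, and with $r=0$ at the end:
$$a\le W\qquad\text{and}\qquad z^*_i(a+4g_r)\le\frac{76}{K_0}|z^*|\quad\text{for all }i. \tag{8}$$
It holds initially, because $a=0$, $4g_r\ge1$ and no entry of $w$ exceeds 1. Note that $4g_{r-1}=3g_r$.

If stage $r$ is successful, then $a$ is unchanged and $\tau+2g_r=a+4g_{r-1}$. Claim (B) and $|z|\ge Kh/4$ give (8) for $r-1$. If the stage is unsuccessful, then $W>\tau$ by (A). The algorithm keeps $z^*$ and increases $a$ by $g_r$, which leaves the argument of $z_i^*$ in (8) unchanged. This completes the induction.

Since $4g_0=\sigma/2$, for every data set and every fixed row $i$ the output $j$ satisfies
$$\Pr[w_{ij}>W+\sigma/2]\le\frac{4+76}{K_0}\le\frac\beta2. \tag{9}$$

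Now draw the data from $P$, and let $H_{i^*}$ attain OPT. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$,
$$|\hat P(S_{ik})-P(S_{ik})|\le\sigma/4\quad\text{for all }i,k. \tag{10}$$
In that case $W\le\max_iw_{ii^*}\le\mathrm{OPT}+\sigma/4$. Also, with $S=S_{i^*j}$,
$$\mathrm{TV}(H_j,P)\le H_j(S)-H_{i^*}(S)+\mathrm{OPT}\le w_{i^*j}+\sigma/4+2\,\mathrm{OPT}. \tag{11}$$
Applying (9) with $i=i^*$ proves (1) with probability at least $1-\beta$.

*Running time.* Fix the data set and the chain $z$ at the start of a round. We read and store the whole column of each move appended to $z$. A round appends at most $2h$ moves, so this costs $O(nh)$ entries.

In the chain step, the empty chain is proposed with probability at least $2^{-4h}$ and is always accepted. The expected number of proposals is therefore at most $2^{4h}$. By (5), each proposal takes at most $K2^{2h}$ draws in expectation, and each draw reads at most $2h$ new entries. The expected total is at most $2hK2^{6h}=O(Kn)$.

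It remains to bound the scan step, which takes place when the chosen chain has $|v|<h$. By (5), the expected number of draws needed to test $j$ is at most
$$T_j(v)=\min\Big\{K2^h,\ \frac{2^h}{\mu_j(zv)-1}\Big\},$$
and each draw reads one entry. The expected number of proposals is at most $n+1$, and each equals $j$ with probability $1/(n+1)$. Given $v$, the scan thus reads at most $\sum_jT_j(v)$ entries in expectation. This sum can be far larger than $Kn$, but we show that its average over $v$ is not.

Suppose that $T_j(v)\ge2K$, and let $\ell=\lfloor\log_2(T_j(v)/K)\rfloor$. Then $1\le\ell\le h$, so the extended chain $v(j,\ell)$ lies in $\mathcal V$. We also have $2^\ell\ge T_j(v)/(2K)$ and $2^{\ell-h}(\mu_j(zv)-1)\le1/K$. By (6), and by (7) applied to the chain $zv$,
$$\frac{p(v(j,\ell))}{p(v)}=\frac{2^\ell}{n}\Big(\frac{Z(zv)}{Z(zv(j,\ell))}\Big)^K\ge\frac{2^\ell}{n}\Big(1+\frac1K\Big)^{-K}\ge\frac{T_j(v)}{2eKn}.$$
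Hence, whether or not $T_j(v)\ge2K$,
$$p(v)\,T_j(v)\le2K\,p(v)+2eKn\sum_{\ell=1}^hp(v(j,\ell)).$$
Sum this over all $j$ and all $v$ with $|v|<h$. A nonempty chain can be written as $v(j,\ell)$ in only one way, and $p$ is a probability distribution. Therefore
$$\sum_{|v|<h}p(v)\sum_{j=1}^nT_j(v)\le2(1+e)Kn. \tag{12}$$

A round thus reads $O(n(K+h))$ entries in expectation. There are $O(\log(2/\sigma))$ stages, each with $K=\tilde O(1/\beta)$ rounds, for a total of $\tilde O(n/\beta^2)$ entries. Each entry costs $O(s)$ time.

Finally, a load is computed by sorting $O(hK)$ entries. A round computes $O(Kn)$ loads in expectation and samples from $y_z$ by binary search. This remaining work totals $\tilde O(n/\beta^3)$, which is within the claimed bound because $s\ge1/\beta$. $\square$

**Discussion.** For constant $\beta$, Theorem 1 matches the lower bound $\Omega(\log n/\sigma^2+\log n/(\sigma\varepsilon))$, which holds even with unlimited time [4, 7]. The time bound is in expectation. As in the standard definition, privacy covers the output and not the running time.

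The dependence on $1/\beta$ is polynomial, as in [12]. We do not know whether it can be removed from the sample bound when OPT is unknown. It can be removed in the original formulation of [4], where a public bound on OPT is supplied. Without privacy, such a bound is already known to allow high confidence in nearly linear time [9].

**Theorem 2.** *Let $\alpha\ge\mathrm{OPT}$ be a public bound, and let $1\le t\le\lceil\log_2n\rceil$ be an integer. There is an $\varepsilon$-private algorithm that uses*
$$O\Big(\frac{\log(n/\beta)}{\sigma^2}+\frac{t\log(n/\beta)}{\sigma\varepsilon}\Big)$$
*samples and returns $j$ with $\mathrm{TV}(H_j,P)\le3\alpha+\sigma$ with probability at least $1-\beta$. On every data set, it reads $O(t\,n^{1+1/t}\log(n/\beta))$ entries of $w$ in expectation.*

*Proof.* Put $g=\sigma/4$, $\tau=\alpha+g$ and $\delta=\beta/(4tn)$, and start from $j=1$. In round $r=1,\dots,t$, draw a multiset $R_r$ of $\lceil n^{r/t}\ln(n/\delta)\rceil$ independent uniform rows. Define the scores
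$$q(k)=\max\Big\{0,\ \min\big\{w_{kj}-\tau-g,\ \ \tau+g-\max_{i\in R_r}w_{ik}\big\}\Big\},\qquad q(\bot)=g/2.$$
Run the $(\varepsilon/t)$-private exponential mechanism on these scores. If it returns $\bot$, stop. Otherwise replace $j$ by the returned index. Output the last $j$.

The scores have sensitivity $1/s$, so the algorithm is $\varepsilon$-private. With probability at least $1-\delta$, the selected score is within $\frac{2t}{\varepsilon s}\ln\frac{n+1}{\delta}\le g/4$ of the maximum [17].

Let $d(k)=|\{i:w_{ik}>\tau+g\}|$. If $d(k)\ge n^{1-r/t}$, then $R_r$ misses all these rows with probability at most $\delta/n$. So with probability at least $1-\delta$, every such $k$ has $q(k)=0$. Both events hold in all rounds except with probability $2t\delta=\beta/(2n)$, and we assume that they do.

An index selected in round $r$ then has positive score, so $d(k)<n^{1-r/t}$. To compute the scores in round $r$, it suffices to read column $j$, and then $|R_r|$ entries for each of the $d(j)\le n^{1-(r-1)/t}$ indices with $w_{kj}>\tau+g$. This is $O(n^{1+1/t}\log(n/\beta))$ entries. On the exceptional event the algorithm reads $O(tn^2\log(n/\beta))$ entries, so the bound in expectation follows.

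For accuracy, assume (10), which gives $\max_iw_{ii^*}\le\tau$. If the mechanism returns $\bot$, then $q(i^*)<g$, and so $w_{i^*j}<\tau+2g$. If it never returns $\bot$, the final $j$ has $d(j)=0$, and the same inequality holds. By (11), $\mathrm{TV}(H_j,P)\le3\alpha+\sigma$. $\square$

For constant $t$, Theorem 2 matches the sample bound of the quadratic algorithms at every confidence level. For $t=\lceil\log_2n\rceil$, it reads $\tilde O(n)$ entries and loses a factor $\log n$ in the privacy term only.

## 3 Conclusion

We have shown that, at constant confidence, private hypothesis selection with factor 3 needs no more samples in nearly linear expected time than with unlimited time, up to a constant factor. The algorithm pays for privacy only when a proposal is accepted. Bundling moves keeps the number of accepted proposals independent of $n$, and inequality (12) shows that it also makes the scans cheap on average. It remains open whether nearly linear time is compatible with the optimal sample bound as $\beta$ tends to zero.

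## References

[1] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[2] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[3] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[4] M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.

[5] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[6] I. Aden-Ali, H. Ashtiani and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*, 2021.

[7] J. Acharya, Z. Sun and H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.

[8] M. Aliakbarpour, M. Bun and A. Smith. Optimal hypothesis selection in (almost) linear time. *NeurIPS*, 2024.

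[9] A. Aamand, M. Aliakbarpour, J. Y. Chen and S. Silwal. How fast can you find a good hypothesis? Preprint, 2025.

[10] S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[11] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[12] M. Aliakbarpour, Z. Shi, R. Stevens and V. X. Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. *NeurIPS*, 2025.

[13] Y. Ding and X. Wu. Revisiting hyperparameter tuning with differential privacy. arXiv:2211.01852, 2022.

[14] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[15] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[16] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

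[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[18] M. Huber. Optimal linear Bernoulli factories for small mean problems. *Methodology and Computing in Applied Probability*, 2017.

[19] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[20] J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.
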